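# Exact Graph Cuts for Smooth Higher Order Cliques under a Quadratic Prior of Label-Independent Weight

Claude

*Autonomous unpublished manuscript*

## Abstract

*Ramalingam, Kohli, Alahari and Torr transform a submodular multi-label potential into a graph cut when its mixed differences of order three and above are all non-positive. We show that these sign constraints can be replaced by conditions on second derivatives alone. Let Θ be any function of k real variables with an L-Lipschitz gradient. We prove that Θ plus the prior $\lambda\sum_{i<j}(y_i-y_j)^2$ is exactly representable by a graph cut, on every finite set of labels, as soon as $\lambda\ge kL$. A weight of $L/2$ can be needed for submodularity alone, so for fixed k the bound is optimal up to a constant. For the labels $1,\dots,l$, a weight of $O(L\log(kl))$ also suffices. We deduce that a submodular table on these labels is representable, with no added prior, if its mixed second differences agree within a factor $1+1/O(k^4\log^2 l)$. The graphs have polynomial size for fixed k. Finally, for fixed $k\ge6$, any construction whose auxiliary nodes form connected groups of bounded size needs, in the worst case, a weight growing polynomially in l.*

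## 1. Introduction

Graph cuts give exact MAP solutions for pairwise CRFs with ordered labels and submodular potentials [6, 16]. Ramalingam et al. [13] extended this approach to cliques of any order k. They encode each variable by a chain of Boolean nodes, the *battleship* construction, and attach auxiliary nodes for the higher order terms. This succeeds for submodular potentials that satisfy

$$\Delta_{\mathbf j}\Theta\le 0\qquad\text{for every set }\mathbf j\text{ of at least three variables},\tag{1}$$

which is their constraint (26). They propose relaxing it by giving different weights to the edges of an auxiliary node.

Some restriction is unavoidable. Boolean submodular functions of order three are representable [2, 9], but Živný, Cohen and Jeavons [19] found one of order four that is not. Known representable families of higher order include those of Freedman and Drineas [5] and Zalesky [18], the two-label robust potentials of Kohli et al. [8], and fans [19]. A linear program decides representability of a given Boolean function [14], but it does not supply a general sufficient condition.

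We ask how much stronger representability is than submodularity. Every potential becomes submodular when a sufficiently heavy quadratic prior is added. For a potential of bounded curvature, the weight needed does not depend on how finely the labels are sampled. Such a prior has no effect on (1), because its differences of order three vanish. We show that it nevertheless gives representability, at a weight that again does not depend on the labels. To our knowledge, no such bound was known for general potentials of any order $k\ge4$.

**A hidden surface:** Our auxiliary nodes jointly describe a continuous piecewise affine function on the unit ball of $\mathbb R^k$. The clique variables pull on its boundary values, with forces of the sign that a graph cut allows. The boundary values determine the mean slope. By charging each affine piece a suitable price, we make the graph evaluate an arbitrary convex function of that slope.

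Our results are the following.

- A weight $kL$ suffices for every potential with an L-Lipschitz gradient, on all finite real label sets (Theorem 1).
- On the labels $1,\dots,l$, a weight $28L\ln(kl)$ also suffices (Theorem 2).
- For a table on these labels whose mixed second differences are bounded by B in absolute value, a weight $O(Bk^4\log^2 l)$ suffices. No other difference is constrained (Theorem 3).
- If the auxiliary nodes form connected groups of bounded size, then for fixed $k\ge6$ some potential of bounded curvature needs weight $\Omega(l^{(k-5)/2}/\sqrt{\log l})$ (Theorem 4). In particular, reweighting the edges of the gadget in [13] cannot give the results above.

**Overview of the paper:** §2 fixes notation and §3 states the problem. §4 encodes piecewise affine functions by Boolean variables. §5 proves the four theorems, §6 gives two applications, and §7 lists what remains open.

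## 2. Notation and Preliminaries

A clique has $k\ge2$ variables. Variable $y_i$ takes values in a finite set $\mathcal L_i\subset\mathbb R$ with its natural order. We write $Y=\mathcal L_1\times\dots\times\mathcal L_k$ and $N=|Y|$. *Integer labels* means $\mathcal L_i=\{1,\dots,l\}$ with $l\ge2$. In that case $\Delta_i\Theta(y)=\Theta(y)-\Theta(y-e_i)$, wherever both values are defined. The Euclidean norm is $|\cdot|$. The quadratic prior is

$$Q(y)=\sum_{i<j}(y_i-y_j)^2=k|y|^2-\Big(\sum_i y_i\Big)^2.\tag{2}$$

### 2.1. Representable potentials

As in [13], $\mathcal F_s^2$ is the class of quadratic Boolean polynomials whose quadratic coefficients are non-positive. Let $x(y)$ be the vector of bits $[y_i\ge a]$, where a ranges over all labels in $\mathcal L_i$ but the smallest. This is the battleship encoding with every bit complemented, which does not affect the class $\mathcal F_s^2$.

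A potential $F:Y\to\mathbb R$ is *representable* if some $q\in\mathcal F_s^2$ satisfies

$$F(y)=\min_{z}q(x(y),z)\qquad\text{for all }y\in Y.$$

The Boolean variables z are the *auxiliary nodes*. A CRF with representable potentials is minimized by one st-mincut, after adding the usual penalties on invalid encodings.

We use three standard facts.

1. Representable potentials are submodular. Indeed, $x(\cdot)$ preserves coordinatewise minima and maxima, and partial minimization preserves submodularity.
2. Non-negative combinations of representable potentials are representable.
3. Let $G(y,v)$ be a sum of unary and submodular pairwise terms, in variables that range over finite ordered sets. Then $\min_vG(y,v)$ is representable, with $n-1$ auxiliary nodes for each hidden variable that has n states [16].

Thus unary terms never affect representability, and increasing the weight of Q preserves it. Note also that $-\alpha(v)\beta(v')$ is submodular whenever α and β are non-decreasing.

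### 2.2. Smooth functions

For $L>0$, a function on $\mathbb R^k$ is *L-smooth* if it is differentiable and its gradient is L-Lipschitz. If Θ is L-smooth, then $\Phi=\Theta+\frac L2|\cdot|^2$ is convex and 2L-smooth. Writing $g_y=\nabla\Phi(y)$, we therefore have [11, Theorem 2.1.5]

$$\Phi(v)\ge\Phi(y)+g_y\cdot(v-y)+\frac{|g_v-g_y|^2}{4L}\qquad\text{for all }v,y.\tag{3}$$

**Lemma 1** *A table R on integer labels with $|R|\le\eta$ is the restriction of a $32\eta$-smooth function.*

**Proof** Let $b(t)=\max(0,1-4|t|^2)^2$. This function is continuously differentiable. For $|t|<1/2$ its Hessian is $-16(1-4|t|^2)I+128\,tt^{\mathsf T}$, whose eigenvalues lie in $[-16,32]$. Take $\sum_{v\in Y}R(v)\,b(y-v)$. The supports of the summands have disjoint interiors. ∎

## 3. Problem Statement

Given a potential Θ, we seek a small $\lambda\ge0$ for which $\Theta+\lambda Q$ is representable. The L-smooth function $Ly_1y_2$ requires $\lambda\ge L/2$ for submodularity, whenever $y_1$ and $y_2$ each have at least two labels. We ask:

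1. Does a weight independent of the labels suffice for all L-smooth potentials?
2. What suffices if we control only the mixed second differences, the quantities that define submodularity?
3. Can small gadgets achieve these weights?

## 4. Boolean encoding for piecewise affine functions

Let D be the closed unit ball of $\mathbb R^k$ and S its boundary sphere. We write $\mathbb E_D$ and $\mathbb E_S$ for averages over a uniform point s of each.

Fix distinct affine functions $f_1,\dots,f_n$ on $\mathbb R^k$. The hyperplanes $\{f_a=f_b\}$ divide the interior of D into at most $\big(\binom n2+1\big)^k\le n^{2k}$ open convex *cells*. A *selection* is a continuous function $u:D\to\mathbb R$ that agrees on each cell with one of the $f_a$. Let $\pi_a(u)$ be the fraction of the volume of D on which u agrees with $f_a$.

Minimum cuts in cell complexes were used for variational problems by Kirsanov and Gortler [7], and the liftings in [6, 12] are related. We need a version that is coupled to the clique variables.

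**Lemma 2** *Let $w_1,\dots,w_n$ be real, let $\lambda\ge0$, and let $c_1,\dots,c_k$ be non-negative continuous functions on S. Put*

$$G(y,u)=\sum_a w_a\pi_a(u)+\lambda\,\mathbb E_S[u^2]-2\lambda\sum_i y_i\,\mathbb E_S[c_iu].\tag{4}$$

*Then the minimum of $G(y,u)$ over all selections u is a representable function of y. It needs at most $n^{2k+1}$ auxiliary nodes.*

**Proof** Give each cell C a hidden variable $v_C\in\{1,\dots,n\}$, which names the affine function used on C. Order its states by the values of the $f_a$ on C. This order is the same throughout C. Hence $a\mapsto f_a(s)$ is non-decreasing for every s in the closure $\bar C$.

The sets $S\cap\bar C$ cover S and overlap in sets of measure zero. So the first two terms of (4) are sums of unary terms in the $v_C$. The third is a sum of terms

$$-2\lambda\,y_i\;\mathbb E_S\big[\mathbf 1_{\bar C}\,c_i\,f_{v_C}\big].$$

The expectation is non-decreasing in $v_C$, because $c_i\ge0$. These terms are therefore submodular.

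It remains to enforce continuity. For each pair of cells with $\bar C\cap\bar C'\neq\emptyset$, choose finitely many points of this intersection that span its affine hull. For each chosen point s, add the penalty

$$M\big(f_{v_C}(s)-f_{v_{C'}}(s)\big)^2 .$$

Its cross term is a negative multiple of a product of non-decreasing functions, so it is submodular. All the penalties vanish exactly when the chosen functions agree on every intersection $\bar C\cap\bar C'$, that is, when they form a selection. There are finitely many states, so for large M every minimizer is a selection. Fact 3 completes the proof. ∎

The next lemma lets the boundary terms in (4) control the slopes in the interior. The identity at the start of its proof is familiar from gradient estimation [4].

**Lemma 3** *For every selection u, every $\alpha\in\mathbb R$ and every $b\in\mathbb R^k$,*

$$\mathbb E_S\big[(u(s)-\alpha-b\cdot s)^2\big]\ge\frac1k\,\big|\mathbb E_D[\nabla u]-b\big|^2 .$$

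*Equality holds if u is affine and $u(0)=\alpha$.*

**Proof** The function $r(s)=u(s)-\alpha-b\cdot s$ is Lipschitz. The area of S is k times the volume of D, so the divergence theorem gives $\mathbb E_D[\nabla r]=k\,\mathbb E_S[r(s)s]$. The functions $\sqrt k\,s_1,\dots,\sqrt k\,s_k$ are orthonormal on S. By Bessel's inequality,

$$\mathbb E_S[r^2]\ge k\,\big|\mathbb E_S[r(s)s]\big|^2=\frac1k\big|\mathbb E_D[\nabla r]\big|^2,$$

with equality when r is linear. ∎

## 5. Transforming the Potentials

**Smooth potentials:** Let Θ be L-smooth, and take Φ and $g_v$ from §2.2. For each labelling $v\in Y$ define a slope and a price,

$$p_v=v-\frac{g_v}{2L},\qquad w_v=\Phi(v)-\frac{|g_v|^2}{4L}.$$

These are the data that express Φ as a Moreau envelope [10]. Expanding and using (3) gives

$$w_v-w_y-g_y\cdot(p_v-p_y)=\Phi(v)-\Phi(y)-g_y\cdot(v-y)-\frac{|g_v-g_y|^2}{4L}\ \ge\ 0.\tag{5}$$

For a parameter $\kappa>0$, put

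$$f_v(s)=\sum_i v_i+\kappa\,p_v\cdot s,\qquad c_i(s)=1+\kappa s_i,\qquad \lambda=\frac{kL}{\kappa^2}.\tag{6}$$

If $f_v=f_y$, then $p_v=p_y$, and (5) applied in both directions gives $w_v=w_y$. We may therefore keep one copy of each affine function. Define G by (4) with these data, even if some $c_i$ take negative values.

**Lemma 4** *For every $\kappa>0$, the function $\min_uG(y,u)$ equals $\Theta(y)+\lambda Q(y)$ on Y, up to unary terms.*

**Proof** Fix $y\in Y$ and a selection u. Let $\bar p=\sum_v\pi_v(u)\,p_v$, so that $\mathbb E_D[\nabla u]=\kappa\bar p$. Note that $c(s)\cdot y=\sum_iy_i+\kappa\,y\cdot s$. Completing the square and applying Lemma 3,

$$
\begin{aligned}
G(y,u)+\lambda\,\mathbb E_S[(c\cdot y)^2]&=\sum_v\pi_v(u)\,w_v+\lambda\,\mathbb E_S[(u-c\cdot y)^2]\\
&\ge\sum_v\pi_v(u)\,w_v+L\,|\bar p-y|^2 .
\end{aligned}\tag{7}
$$

Averaging (5) over v gives

$$\sum_v\pi_v(u)\,w_v\ge w_y+g_y\cdot(\bar p-p_y).$$

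Since $p_y-y=-g_y/(2L)$, we also have

$$L|\bar p-y|^2=\frac{|g_y|^2}{4L}-g_y\cdot(\bar p-p_y)+L|\bar p-p_y|^2 .$$

Adding these shows that (7) is at least $\Phi(y)$. Every inequality is an equality for the selection $u=f_y$. Hence

$$\min_uG(y,u)=\Phi(y)-\lambda\Big(\sum_iy_i\Big)^2-\frac{\lambda\kappa^2}{k}|y|^2 .$$

By (2), this is $\Theta+\lambda Q$ plus a multiple of $|y|^2$. ∎

**Theorem 1** *Let Θ be L-smooth on $\mathbb R^k$ and let $\lambda\ge kL$. For all finite label sets $\mathcal L_i\subset\mathbb R$, the potential $\Theta+\lambda Q$ is representable with at most $N^{2k+1}$ auxiliary nodes.*

**Proof** Take $\kappa=1$ in (6). Then $c_i\ge0$ on S, and Lemmas 2 and 4 give the result for $\lambda=kL$. Any additional weight is a submodular pairwise term. ∎

For fixed k the graph can also be found in polynomial time, provided that L, λ, the labels, and the values and gradients of Θ on Y are given as rationals. Enumerate the cells of the arrangement in all of $\mathbb R^k$. For each y, the selection $f_y$ prescribes the state of every auxiliary node. We need edge weights that make these states optimal, with the prescribed values. This is a linear feasibility problem, with one flow for each y as a certificate, as in [14, §4]. It is feasible by the proof above, with zero weights on the cells that miss the interior of D.

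**Large cliques:** A typical coordinate of a point of S has size $1/\sqrt k$. We can therefore take κ much larger than 1, and repair the small error caused by the negative parts of the $c_i$.

**Theorem 2** *Let Θ be L-smooth on $\mathbb R^k$. On integer labels, $\Theta+\lambda Q$ is representable whenever*

$$\lambda\ge L\cdot\min\{k,\ 28\ln(kl)\}.$$

**Proof** Put $\tau=14\ln(kl)$. By Theorem 1 we may assume $2\tau<k$. Take $\kappa=\sqrt{k/\tau}$, so that $1<\kappa\le\sqrt k$ and the weight in (6) is $\lambda_0=\tau L$.

Subtracting a linear function, assume $\nabla\Theta(0)=0$. Then $|g_v|\le2L|v|$, so $|p_v|\le2|v|\le2\sqrt k\,l$. Every selection therefore satisfies $|u|\le3kl$.

The spherical cap $\{s_i<-t\}$ has measure at most $e^{-kt^2/2}$ for $0\le t<1$ [1, Lemma 2.2]. With $c_i^+=\max(c_i,0)$, it follows that

$$\mathbb E_S|c_i^+-c_i|\le\kappa\,e^{-\tau/2}\le\sqrt k\,(kl)^{-7}.$$

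Replacing every $c_i$ by $c_i^+$ changes $G(y,u)$, uniformly in y and u, by at most

$$\eta=2\lambda_0\cdot kl\cdot3kl\cdot\sqrt k\,(kl)^{-7}=6\lambda_0\,k^{-9/2}\,l^{-5}.$$

The same bound holds for the minimum over u. By Lemmas 2 and 4, $\Theta+\lambda_0Q=F+R$ on Y, where F is representable and $|R|\le\eta$.

By Lemma 1 and Theorem 1, $R+32k\eta\,Q$ is representable. Since $k,l\ge2$, we have $32k\eta=192\,\lambda_0k^{-7/2}l^{-5}\le\lambda_0$. Hence $\Theta+2\lambda_0Q$ is representable. ∎

**Tables with bounded mixed differences:** Submodularity involves only the differences $\Delta_i\Delta_j$ with $i\ne j$, and bounding these does not bound the curvature. For example, $(-1)^{y_1}h(y_2,\dots,y_k)$ has bounded mixed differences for every 1-Lipschitz h. Its second difference in $y_1$ can be of order l, even after unary terms are removed.

Theorem 1 allows arbitrary label sets, so we may rescale each variable separately. We split a table into pieces that are smooth after rescaling, using hierarchical interpolation as in sparse grids [3].

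**Theorem 3** *There is an absolute constant C with the following property. Let Θ be a table on integer labels with $|\Delta_i\Delta_j\Theta|\le B$ for all $i\ne j$. Then $\Theta+\lambda Q$ is representable whenever*

$$\lambda\ge C\,B\,k^4\lceil\log_2l\rceil^2 .$$

**Proof** Shift the labels to $\{0,\dots,l-1\}$ and let $n=\lceil\log_2l\rceil$. Extend Θ to $\mathbb Z^k$ by clamping each coordinate to $[0,l-1]$.

Fix a non-negative $C^2$ function φ on $\mathbb R$, supported in $[-1,1]$, with $\sum_{m\in\mathbb Z}\varphi(t-m)=1$. For a function h on $\mathbb Z$ and a scale $a\in\{1,2,4,\dots,2^{n-1}\}$, define

$$(I_ah)(y)=\sum_{m\in\mathbb Z}\varphi(y/a-m)\,h(am).$$

At the top scale, define $(I_{2^n}h)(y)=h(0)$. For $a<2^n$ let $J_a=I_a-I_{2a}$. Note that $I_1h=h$ on the integers.

*The decomposition.* Apply $I_1$ in every coordinate, which reproduces Θ on Y. Now double the scales one coordinate at a time, in cyclic order, until all are $2^n$. This takes $kn$ steps and ends at a constant function. By telescoping, Θ is a constant plus one term for each step. That term has an operator $J_a$ in the coordinate i being changed, and operators I in the others.

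In each term, keep coordinate i fixed and telescope again, along the later steps that change other coordinates. The final remainder depends on $y_i$ alone.

So on Y, up to unary terms, Θ is a sum of at most $(kn)^2$ pieces. Each piece R is obtained from Θ by applying

- $J_a$ in some coordinate i,
- $J_b$ in another coordinate j, where $b\ge a$,
- $I_b$ or $I_{2b}$ in each remaining coordinate.

*Each piece is smooth after rescaling.* Put $t_i=y_i/a$, and $t_r=y_r/b$ for $r\ne i$. Consider any second partial derivative of R with respect to t, at any point. It is the integral of Θ against a product of k finitely supported signed measures on $\mathbb Z$.

Every factor has total variation bounded by an absolute constant. All but at most four are probability measures. The possible exceptions are coordinates i and j and the differentiated coordinates.

The factors in coordinates i and j have total mass zero, because $J_a$ and $J_b$ annihilate constants. After clamping, their supports lie in intervals of lengths at most $2a$ and $2b$. At the top scale this holds because $l-1<2^n$.

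Choose base points $m_i^0$ and $m_j^0$ in these two supports. Since both factors have mass zero, we may replace the integrand by

$$\Theta(m_i,m_j)-\Theta(m_i^0,m_j)-\Theta(m_i,m_j^0)+\Theta(m_i^0,m_j^0),$$

where the other coordinates are suppressed. Up to sign, this is a sum of at most $4ab$ mixed differences, so its absolute value is at most $4abB$.

Every entry of the Hessian of R in t is therefore at most $C\,abB$ in absolute value, for an absolute constant C. Thus R is $(Ck\,abB)$-smooth as a function of t.

*Summing the pieces.* By Theorem 1, applied to the rescaled labels,

$$R+Ck^2abB\sum_{r<r'}(t_r-t_{r'})^2$$

is representable. Up to unary terms, $(t_r-t_{r'})^2$ equals $(y_r-y_{r'})^2$ divided by $ab$ or by $b^2$. Both divisors are at least $ab$. Hence $R+Ck^2B\,Q$ is representable. Adding the at most $(kn)^2$ pieces proves the theorem. ∎

The graphs in Theorems 2 and 3 combine at most 2 and $(kn)^2$ copies of the graph in Lemma 2, respectively. They too have polynomial size for fixed k.

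Theorem 3 gives an alternative to (1) that needs no added prior.

**Corollary 1** *Let $\beta>0$ and $\varepsilon=1/(2Ck^4\lceil\log_2l\rceil^2)$. A table Θ on integer labels is representable if*

$$-(1+\varepsilon)\beta\le\Delta_i\Delta_j\Theta\le-\beta\qquad\text{for all }i\ne j.$$

**Proof** We have $\Delta_i\Delta_jQ=-2$. Apply Theorem 3 to $\Theta-\frac\beta2Q$, with $B=\varepsilon\beta$ and $\lambda=\beta/2$. ∎

**The limits of small gadgets:** Join two auxiliary nodes if their product has a non-zero coefficient in q. Call the connected components *clusters*. The gadget of [13] has clusters of size one, whatever its edge weights. The next theorem allows any number of clusters and arbitrary real weights. Its proof combines the standard tools of sign-pattern counting and random signs.

**Theorem 4** *There is an absolute constant $c>0$ with the following property. For all $k\ge3$, $l\ge2$ and $m\ge1$, there is a table $\Theta:\{1,\dots,l\}^k\to\{-1,0,1\}$ such that, if $\lambda\ge0$ and $\Theta+\lambda Q$ is representable with clusters of at most m nodes, then*

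$$\lambda+1\ \ge\ \frac{c\;l^{k/2-2}}{k^2\sqrt{m\,(m+kl)\,(m+k\ln l)}}.$$

**Proof** We first assign a cost to each gadget. Let $\mathbf 1=(1,\dots,1)$, and define the linear functional

$$\mu(g)=\sum_ig\big(\mathbf 1+(l-1)e_i\big)-(k-1)\,g(\mathbf 1)-g(l\mathbf 1).$$

It vanishes on unary terms, and $\mu(Q)=k(k-1)(l-1)^2$.

Let g be submodular. Subtract unary terms so that g vanishes on the k coordinate lines through $\mathbf 1$. By submodularity, g is then non-increasing in every variable, so its values lie in $[-\mu(g),0]$. In particular $\mu(g)\ge0$. The non-positive quantities $\Delta_1g$ and $\Delta_1\Delta_2g$ then lie in the same interval. Therefore

$$|\Delta_1\Delta_2\Delta_3\,g|\le\mu(g).\tag{8}$$

Let $Y^*$ be the set of labellings in which $y_1,y_2,y_3$ are even. Its size is $n^*\ge l^k/27$. Write $d(g)\in\mathbb R^{Y^*}$ for the restriction of $\Delta_1\Delta_2\Delta_3g$ to $Y^*$.

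*Small clusters lie in few subspaces.* A cluster, padded to m nodes, contributes a function

$$g(y)=\min_{z\in\{0,1\}^m}q_\theta(x(y),z).$$

Here $q_\theta$ consists of the monomials that contain a node of the cluster. It is linear in its coefficient vector θ, which has at most $P=m(m+kl)$ entries.

There are at most $H=l^k4^m$ linear forms $q_\theta(x(y),z)-q_\theta(x(y),z')$. Their signs determine the lexicographically first minimizer for every y. They have at most

$$\sum_{j\le P}2^j\binom Hj\le(2H+1)^P$$

sign patterns, zeros included. For a fixed pattern, g depends linearly on θ. So every possible $d(g)$ lies in one of at most $(2H+1)^P$ fixed subspaces of dimension at most P.

*Choosing the table.* In the unit sphere of each subspace take a $\frac12$-net of at most $5^P$ points. Let $\sigma\in\{-1,1\}^{Y^*}$ be uniformly random, and put

$$T^2=2P\ln(10H+5)+2 .$$

For a unit vector e, Hoeffding's inequality gives $\Pr(\sigma\cdot e>T)\le \exp(-T^2/2)$. By a union bound, some σ has $\sigma\cdot e\le T$ at every net point. For this σ we have $\sigma\cdot e\le2T|e|$ for every vector e in any of the subspaces.

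Let $\Theta=\sigma$ on $Y^*$ and $\Theta=0$ elsewhere. Then $d(\Theta)=\sigma$. Also $\mu(\Theta)\le1$, because Θ vanishes on the coordinate lines through $\mathbf 1$.

*Bounding the weight.* A representation with clusters of at most m nodes gives

$$\Theta+\lambda Q=g_0+\sum_{r\ge1}g_r .$$

Each $g_r$ with $r\ge1$ comes from one cluster, and $g_0$ collects the monomials with no auxiliary node. All these functions are submodular, and $d(g_0)=d(Q)=0$. Using (8),

$$n^*=\sum_{r\ge1}\sigma\cdot d(g_r)\le2T\sqrt{n^*}\sum_{r\ge1}\mu(g_r)\le2T\sqrt{n^*}\,\big(1+\lambda k^2l^2\big).$$

Since $n^*\ge l^k/27$ and $T^2=O\big(m(m+kl)(m+k\ln l)\big)$, the theorem follows. ∎

By Lemma 1, this table is the restriction of a 32-smooth function. Theorem 1 therefore represents it with weight $32k$. For fixed k and large l, Theorem 4 gives three comparisons.

- With bounded clusters and $k\ge6$, the weight must be $\Omega(l^{(k-5)/2}/\sqrt{\log l})$.
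- A fan on the encoding bits needs at most $kl$ auxiliary nodes [19, Theorem 3.1]. For $k\ge8$, sums of fans therefore need weight $\Omega(l^{(k-7)/2})$ in the worst case.
- For $k\ge7$, any construction that achieves a weight independent of l needs clusters of $\Omega(l^{(k-4)/3})$ nodes in the worst case.

## 6. Application: Range Moves and Filter Priors

**Range moves:** A range move [17] optimizes over an interval of labels at once. Consider moves that confine each variable to its own window. For strictly submodular $C^2$ potentials, such a move is a single graph cut once the windows are narrow enough. The admissible width does not depend on how many labels a window contains.

**Corollary 2** *Let $\Theta\in C^2(\mathbb R^k)$, and let K be a compact set on which $\partial_i\partial_j\Theta<0$ for all $i\ne j$. There is $\rho>0$ such that Θ is representable on every finite product set $Y\subseteq K$ of diameter at most ρ.*

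**Proof** Choose $\beta>0$ with $\partial_i\partial_j\Theta\le-\beta$ on K for all $i\ne j$. Fix $y^0\in Y$ and write $\Theta=\Theta_2+R$, where $\Theta_2$ is the second order Taylor polynomial at $y^0$. Then $\Theta_2-\frac\beta2Q$ is a sum of unary and submodular pairwise terms.

Let $\varepsilon>0$. By uniform continuity there is ρ, independent of $y^0$, such that the Hessian of R has norm at most ε within distance $2\rho$ of $y^0$. In that ball, $|\nabla R|\le2\varepsilon\rho$ and $|R|\le2\varepsilon\rho^2$.

Fix a $C^2$ function χ that equals 1 on the unit ball and 0 outside the ball of radius 2. By the product rule, $\chi((y-y^0)/\rho)\,R(y)$ is $C'\varepsilon$-smooth, where $C'$ depends only on χ. It agrees with R on Y. Choose ε with $kC'\varepsilon\le\beta/2$. Then $R+\frac\beta2Q$ is representable by Theorem 1, and so is Θ. ∎

The restriction to windows cannot be removed. The representable functions of four Boolean variables form a closed cone that omits some submodular function h [19, §3.3]. For small $\varepsilon>0$, the multilinear extension of h plus $\varepsilon Q$ satisfies the hypothesis on $[0,1]^4$, but is not representable on $\{0,1\}^4$.

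**Filter priors:** Ramalingam et al. [13] suggest treating fields of experts [15] by QPBO. The clique potential is

$$\Theta(y)=\sum_e\alpha_e\ln\!\Big(1+\tfrac12(A_e\cdot y)^2\Big),\qquad\alpha_e\ge0,$$

where the filters $A_e$ may have entries of both signs. The second derivative of $\ln(1+t^2/2)$ lies in $[-1/8,1]$. So Θ is L-smooth, with L the largest eigenvalue of $\sum_e\alpha_eA_eA_e^{\mathsf T}$.

If each clique also carries the prior $kL\,Q$, one st-mincut finds the exact MAP labelling, for arbitrary unary terms and any quantization of the intensities. This is a statement about the smoothed model. It does not solve the original non-submodular one.

## 7. Discussion

**The weight:** For a fixed clique size, the worst-case weight that makes L-smooth potentials representable is within a constant factor of the weight that makes them submodular, uniformly in the labels. Two gaps remain. The best label-independent weight lies between $L/2$ and $kL$, and we do not know whether it must grow with k. By Theorem 2, an example on integer labels that needs weight $\Omega(kL)$ would have exponentially many labels. We also do not know whether the factor $\log^2l$ in Theorem 3 can be removed.

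**The size:** Our graphs have $l^{O(k^2)}$ nodes per clique and are not practical as they stand. Theorem 4 shows that, for large fixed k, clusters of $l^{\Omega(k)}$ nodes are necessary at these weights. Whether $l^{O(k)}$ nodes suffice is open.
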